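# Perfect simulation by data augmentation for latent variable models with a low-dimensional parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian latent variable models whose likelihood is intractable, but whose latent variables can be imputed exactly given the parameter. The parameter ranges over a box of fixed dimension, and the curvature of the complete-data log density in the parameter is bounded below by a known constant $-M$. Under these assumptions alone, we give an algorithm that samples exactly from the joint posterior after a finite expected number of imputations. It needs no minorization constant, drift function, monotonicity or log-concavity.

When the marginal posterior density, extended to a slightly larger box, is maximized in the original one, we bound the expected number of imputations by an explicit integral times a condition number, up to logarithms of the latter. If $M$ is conservative by a factor of two, the same integral gives a lower bound, up to such logarithms. This lower bound applies to every imputation-based sampler that achieves total variation error $1/10$ throughout the class. For regular models with $n$ observations and $M$ of order $n$, both bounds have order $\log n$.

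**Keywords:** Artificial atom; Bernoulli factory; Data augmentation; Intractable likelihood; Perfect simulation; Query complexity.

## 1 Introduction

Let $\pi$ be the joint posterior distribution of a parameter $\theta$ and a latent variable $x$, such as a vector of random effects or the path of a hidden Markov chain. The likelihood of $\theta$ is an integral over $x$ and can rarely be computed. The data augmentation algorithm of Tanner and Wong (1987) avoids this integral by alternately imputing $x$ given $\theta$ and updating $\theta$ given $x$. Its output has distribution $\pi$ only in the limit, and it is natural to ask whether a few imputations can instead produce an exact draw.

General methods of perfect simulation require much more than the ability to run the chain. Coupling from the past (Propp and Wilson, 1996) relies in practice on monotonicity, explicit minorization or similar structure; see Murdoch and Green (1998) and, for mixture posteriors, Hobert et al. (1999). Kendall (2004) showed that dominated versions exist for geometrically ergodic chains, although they need not be implementable. Flegal and Herbei (2012) obtained exact draws for a random effects posterior from explicit drift and minorization conditions, with infinite expected running time.

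Our starting point is the work of Lee et al. (2014). They combine an artificial atom with a Bernoulli factory, and so sample the latent path of a hidden Markov model of length $n$, at a fixed parameter value, in expected time $O(n^2)$ under forgetting assumptions. Two questions remain open there. First, exactness depends on a lower bound $\beta$ for the probability of moving to the atom. This bound is usually obtained from pilot runs, and an error in it biases the output. Second, when static parameters are unknown they turn to particle marginal Metropolis–Hastings, and the samples are no longer perfect.

We show that once exact imputation is available, a parameter of fixed dimension in a bounded box can be included without any knowledge of a convergence rate. The only bound needed for exactness is a lower bound $-M$ on the curvature in $\theta$ of the complete-data log density, which is found by differentiation. Our algorithm also uses a pilot run, but errors in the pilot affect only the running time.

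Under a condition on the location of the posterior mode, Theorem 1 bounds the cost in terms of the shape of the marginal posterior. The bound is $O(\log n)$ imputations for regular models with $M$ of order $n$, and it stays polynomial in $M$ for multimodal or non-identifiable ones. Theorem 2 gives a lower bound for each individual model that satisfies the same condition and has some slack in $M$. It applies even to approximate samplers, provided that they work through imputations and are accurate throughout our class. For regular models the two bounds have the same order, so exactness costs only a constant factor.

Several ingredients are known. Adaptive envelopes are used by Gilks and Wild (1992) and Maddison et al. (2014), for densities that can be evaluated. We compare likelihoods using annealed importance weights (Neal, 2001), the acceptance ratio identity of Bennett (1976) and the two-coin algorithm of Gonçalves et al. (2017). Conditioning independent coins on their sum is the rejective sampling of Hájek (1964), and Fotakis et al. (2022) study perfect sampling from pairwise comparisons by other means. Pilot estimates followed by an exact correction also appear in Blanchet et al. (2026). The integral in our bounds has an analogue in certified Lipschitz optimization (Bachoc et al., 2021).

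Recent general results concern different settings. Göbel et al. (2024) turn rapid mixing into perfect sampling on finite spaces, given a mixing bound and computable transition probabilities. Chen et al. (2026) obtain high-accuracy approximate samples of log-concave targets from stochastic queries. Ou and Wang (2026) sample strongly log-concave targets exactly in fixed dimension from noiseless gradients. Vence-Nogueira (2026) samples Lipschitz tilts of a Gaussian exactly and handles certain intractable integrals along the way, at a cost exponential in the squared Lipschitz constant. We know of no earlier perfect sampler with a logarithmic imputation bound for the class considered here.

Section 2 states the assumptions and the upper bound. Section 3 describes a rejection sampler whose envelope is never computed, and Section 4 shows how to tune it. The lower bound is in Section 5. Limitations are discussed in Section 6 and examples are given in Section 7. Proofs are collected in the appendix.

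## 2 Data augmentation and perfect simulation

### 2.1 Model and assumptions

We take $\Theta=[0,1]^d$, since any other box can be reduced to this one by an affine map. Let $\lambda$ be a $\sigma$-finite measure on a measurable space $\mathsf X$, and let $\gamma:\Theta\times\mathsf X\to(0,\infty)$ be measurable. In applications, $\gamma$ is the prior density times the complete-data likelihood. Define
$$
Z(\theta):=\int\gamma(\theta,x)\lambda(dx),\qquad \ell:=\log Z,\qquad \pi_\theta(dx):=\frac{\gamma(\theta,x)\lambda(dx)}{Z(\theta)},
$$
where we assume $0<Z(\theta)<\infty$. The target is $\pi(d\theta,dx)\propto\gamma(\theta,x)\,d\theta\,\lambda(dx)$.

An *imputation* is a fresh draw from $\pi_\theta$, at a point $\theta\in\Theta$ of our choice. We can perform imputations and evaluate $\gamma$, but we cannot evaluate $Z$. We assume exact real arithmetic and a source of uniform random variables, and $|\cdot|$ is the Euclidean norm.

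**(A1)** For a known $M\ge1$ and every $x$, the function $\theta\mapsto\log\gamma(\theta,x)+M|\theta|^2/2$ is convex on $\Theta$.

For smooth models, (A1) says that $\nabla_\theta^2\log\gamma\succeq-M\,\mathrm{Id}$. It allows unbounded scores and any number of modes. A second assumption is used only to bound the cost. Fix $\delta\in(0,1]$ and let $\Theta_\delta:=[-\delta,1+\delta]^d$.

**(A2)** The function $\gamma$ has a positive extension to $\Theta_\delta\times\mathsf X$ for which $Z$ is finite and the convexity in (A1) holds on $\Theta_\delta$. The maximum of $\ell$ over $\Theta_\delta$ is attained at a point $\hat\theta\in\Theta$.

Under (A2) we write $\Delta:=\ell(\hat\theta)-\ell$ and define
$$
I:=M^{d/2}\int_\Theta\frac{d\theta}{\{1+\Delta(\theta)\}^{d/2}},\qquad
\kappa:=\sup_{\theta\in\Theta}\frac{1+M|\theta-\hat\theta|^2}{1+\Delta(\theta)},\qquad
\Lambda:=1+\log\kappa .
$$
The condition number $\kappa$ is a global version of the ratio of complete-data information to observed information. None of $\hat\theta$, $I$ and $\kappa$ is known to the algorithm. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\delta$ and may change from line to line.

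### 2.2 The number of imputations

**Theorem 1.** *Assume (A1), and let $N$ be the number of imputations made by Algorithm 4 with any input $\delta\in(0,1]$.*

1. *We have $\mathbb E(N)<\infty$. The output has distribution $\pi$ and is independent of $N$.*
2. *If (A2) holds for this $\delta$, then*
$$\mathbb E(N)\le C\,\kappa\,\Lambda^{d+1}\,I .$$

Apart from the imputations, the algorithm makes at most $CN$ evaluations of $\gamma$ and elementary operations. Since the output is independent of $N$, abandoning runs that use too many imputations causes no bias, as with the interruptible algorithm of Fill (1998).

**Proposition 1.** *Under (A1) and (A2), $1\le\kappa\le1+dM$ and*
$$c(1+\log M)\le I\le\min\{M^{d/2},\;C\kappa^{d/2}(1+\log M)\}.$$
*If in addition $\Delta(\theta)\ge\eta M\,\mathrm{dist}(\theta,F)^2$ on $\Theta$, for a finite set $F\subset\Theta$ and some $\eta\in(0,1]$, then $I\le C|F|\eta^{-d/2}(1+\log M)$.*

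Under (A1) and (A2), the expected number of imputations as $M\to\infty$ is therefore:

- $O(\log M)$ when $\kappa$ is bounded;
- $O(M\log^{d+2}M)$ when there are several modes with $|F|$ and $\eta$ fixed, as with label switching;
- $O(M^{d/2+1}\log^{d+1}M)$ in every case.

The first case is the usual large-sample situation.

**Corollary 1.** *Fix $d$ and $\delta$. Consider models indexed by $n$ that extend to $\Theta_\delta$ as in the first sentence of (A2), with $M$ of order $n$. Suppose that their log marginal densities $\ell_n$ satisfy:*

*(B1) $\ell_n/n$ converges uniformly on $\Theta_\delta$ to a continuous function whose unique maximizer $\theta_0$ is interior to $\Theta$;*

*(B2) on a fixed ball around $\theta_0$, for some $\eta>0$ and all large $n$, $\ell_n$ is twice differentiable with $\nabla^2\ell_n\preceq-\eta n\,\mathrm{Id}$.*

*Then (A2) holds for large $n$, $\kappa$ is bounded, and $\mathbb E(N)=O(\log n)$.*

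Conditions (B1) and (B2) are standard steps in proving asymptotic normality of the maximum likelihood estimator. See Douc et al. (2004) for hidden Markov models with compact state space.

## 3 Rejection sampling with an intractable envelope

In Sections 3 and 4 and in the appendix we replace $\theta$ by $\sqrt M\theta$. Then $\Theta=[0,R]^d$ with $R:=\sqrt M$, and (A1) holds with constant $1$.

### 3.1 A mixture envelope

For an axis-parallel cube $Q\subset\Theta$ of side $s$, let $V(Q)$ be its set of vertices and let $\alpha_Q:=s^de^{ds^2/8}$. A pair $(Q,v)$ with $v\in V(Q)$ is called a *corner*.

**Proposition 2.** *Under (A1), for all $\theta\in Q$ and $x\in\mathsf X$,*
$$\gamma(\theta,x)\le e^{ds^2/8}\sum_{v\in V(Q)}\gamma(v,x).\tag{1}$$

In particular $\int_\Theta Z<\infty$, so $\pi$ is well defined. Given a partition of $\Theta$ into cubes, the right-hand side of (1) defines a mixture with one component per corner. We can sample the component $(Q,v)$ by drawing $\theta$ uniformly from $Q$ and imputing $x\sim\pi_v$. We can also compute the ratio of the two sides of (1). The difficulty is that the mixture weights $\alpha_QZ(v)$ are unknown.

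### 3.2 A Bernoulli factory for likelihood ratios

For $u,v\in\Theta$ and $K\in\mathbb N$, put $\theta_i:=u+i(v-u)/K$. Using $K$ independent imputations $X_i\sim\pi_{\theta_i}$, define
$$Y_K(u,v):=\prod_{i=0}^{K-1}\frac{\gamma(\theta_{i+1},X_i)}{\gamma(\theta_i,X_i)} .$$
Its expectation is $Z(v)/Z(u)$. The variable may be unbounded, but simulating it in both directions gives a coin with exactly the odds that we need.

> **Algorithm 1.** *A race with inputs $u$, $v$, $K$ and $\xi>0$.*
>
> Repeat the following round, starting each time with a fair coin toss.
>
> 1. On heads, simulate $Y=Y_K(u,v)$. With probability $\min\{1,\xi Y\}$, stop and return $1$.
> 2. On tails, simulate $Y=Y_K(v,u)$. With probability $\min\{1,Y/\xi\}$, stop and return $0$.

**Proposition 3.** *Algorithm 1 returns $1$ with probability $O/(1+O)$, where $O:=\xi Z(v)/Z(u)$. The number of rounds is independent of the value returned. It is geometric, with mean at most $2\{1+\xi\,\mathbb E[1/Y_K(v,u)]\}$.*

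The choice of $K$ thus affects only the duration of the race. The next result shows how large $K$ should be, without any moment assumption on the score. From now on $L:=3\sqrt d/\delta$.

**Proposition 4.** *Assume (A1) and (A2). Let $1\le s\le D$, and suppose that $u,v\in\Theta$ and $\hat\theta$ are within distance $D$ of one another. If $K\ge30LD^2/s^2$, then*
$$\mathbb E\{1/Y_K(u,v)\}\le e^{s^2/4}\,Z(u)/Z(v).$$

### 3.3 Selecting a mixture component

A *design* consists of a finite partition of $\Theta$ into cubes, an integer $K_Q\ge1$ for each cube, a reference point $z\in\Theta$ and a number $w>0$. We write $H:=\sum_{(Q,v)}K_Q$, where the sum is over corners.

We race every corner against the reference point and continue only when exactly one corner wins. The probability that a given corner is the sole winner is its odds times a factor common to all corners. That factor is unknown, but it does not affect the distribution of accepted samples.

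> **Algorithm 2.** *One trial with a given design.*
>
> 1. Independently for each corner $(Q,v)$, run Algorithm 1 with inputs $z$, $v$, $K_Q$ and $\alpha_Q/w$. Fail if the races would together use more than $16H$ imputations.
> 2. Fail unless exactly one race returns $1$. Let $(Q,v)$ be its corner.
> 3. Draw $\theta$ uniformly from $Q$ and, independently, $x\sim\pi_v$. Return $(\theta,x)$ with probability equal to the left-hand side of (1) divided by the right-hand side. Otherwise fail.

**Proposition 5.** *Assume (A1) and fix any design. Let $O_{Q,v}:=\alpha_QZ(v)/\{wZ(z)\}$, and let $q$ be the probability that step 1 does not fail. Algorithm 2 uses at most $17H$ imputations and succeeds with probability*
$$p=\frac{q\int_\Theta Z(\theta)\,d\theta}{wZ(z)\prod_{(Q,v)}(1+O_{Q,v})}>0 .\tag{2}$$
*Conditional on success and on the number of imputations used, its output has distribution $\pi$.*

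## 4 Adaptive construction of the envelope

### 4.1 The pilot run

Proposition 5 holds for every design, so we may choose one using noisy estimates. We want cubes of side about $1$ near the modes, and much larger cubes where $Z$ is small. Let $J:=\lfloor\log_2R\rfloor$ and $s_j:=2^{-j}R$, so that $1\le s_J<2$.

> **Algorithm 3.** *Construction of a design.*
>
> Set $\mathcal A_0:=\{\Theta\}$. For $j=0,\dots,J$:
>
> 1. Let $m_j:=2^d|\mathcal A_j|$. Let $D_j$ be the diameter of the smallest axis-parallel box containing the cubes of $\mathcal A_j$, and set $K_j:=\lceil30LD_j^2/s_j^2\rceil$.
> 2. Choose a vertex $u_j$ of a cube in $\mathcal A_j$. For each corner $(Q,v)$ with $Q\in\mathcal A_j$, simulate $Y_{Q,v}:=Y_{K_j}(u_j,v)$. Let $Y_j^*$ be the largest of these values.
> 3. If $j<J$, set $t_j:=2s_j^2+\log m_j$ and *retire* each $Q\in\mathcal A_j$ for which
> $$\max_{v\in V(Q)}Y_{Q,v}<Y_j^*\exp(-3t_j-ds_j^2).$$
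> Split each remaining cube into $2^d$ equal cubes to form $\mathcal A_{j+1}$. If $j=J$, retire every cube.
>
> Return the partition formed by the retired cubes, with $K_Q:=K_j$ for $Q\in\mathcal A_j$, together with
> $$z:=u_J,\qquad w:=100\sum_{Q\in\mathcal A_J}\sum_{v\in V(Q)}\alpha_QY_{Q,v}.$$

A cube attaining $Y_j^*$ is not retired when $j<J$, so every $\mathcal A_j$ is non-empty. The pilot uses $P:=\sum_jm_jK_j$ imputations, and its design has $H\le P$.

**Proposition 6.** *Assume (A1) and (A2). With probability at least $7/8$, Algorithm 3 has $P\le C\kappa\Lambda^{d/2+1}I$ and returns a design with $p\ge c\Lambda^{-d/2}$.*

### 4.2 The perfect simulation algorithm

An unlucky pilot may be expensive or may return a poor design. We therefore restart it with a doubling budget.

> **Algorithm 4.** *Perfect simulation from $\pi$.*
>
> For $B=1,2,4,\dots$:
>
> 1. Run Algorithm 3 afresh. If it would use more than $B$ imputations, abandon it and go to the next value of $B$.
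> 2. Run Algorithm 2 up to $\lfloor B/(17H)\rfloor$ times with the resulting design. At the first success, stop and return its output.

## 5 A lower bound using an artificial atom

An *imputation sampler* is a randomized procedure that is given $d$ and $M$ and requests imputations at adaptively chosen points of $\Theta$. For each imputed value $X$ it is shown the whole function $\gamma(\cdot,X)$, and it has no other information about the model. Computation is free.

We call such a sampler *valid* if, for every model satisfying (A1), it stops almost surely and returns a parameter whose law is within $1/10$ in total variation of the $\theta$-marginal of $\pi$. Algorithm 4 is a valid imputation sampler.

**Theorem 2.** *Consider any model that satisfies (A1) and (A2) and for which $\ell(\theta)+M|\theta|^2/4$ is convex on $\Theta_\delta$. On this model, the number $N$ of imputations made by any valid imputation sampler satisfies*
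$$\mathbb E(N)\ge c\,\Lambda^{-d/2}I-C .$$

The extra convexity holds whenever the supplied $M$ is at least twice a correct curvature bound on $\Theta_\delta$. In that case, under the conditions of Corollary 1, every valid sampler needs order $\log n$ imputations, and Algorithm 4 attains this order.

The proof adjoins an artificial atom to the latent space. In Lee et al. (2014) the atom is made easy to reach, whereas here it is hidden. It carries most of the posterior mass, but an imputation is unlikely to reveal it unless $\theta$ is near a chosen point. The integral $I$ counts, roughly, the places where such an atom could be hidden.

## 6 Discussion

### 6.1 The factor $\kappa$

Theorems 1 and 2 differ by the factor $\kappa$ and powers of $\Lambda$, and we do not close this gap. The integral $I$ alone does not determine the cost. To see this, take $d=1$, $\gamma(\theta,x)=\exp(\sqrt M\theta x-M\theta^2/2)$ and $\lambda=\mathcal N(\mu,1)$. Then $Z(\theta)=e^{\mu\sqrt M\theta}$ and $\pi_\theta=\mathcal N(\mu+\sqrt M\theta,1)$. For $\mu=0$ we have $I=\sqrt M$, while $\kappa$ has order $M$.

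The posterior probability of $\{\theta>0.7\}$ is $0.3$ for $\mu=0$ and exceeds $0.95$ for $\mu=10/\sqrt M$. Each imputation contributes Kullback–Leibler divergence $50/M$ between these two models. By the chain rule and Pinsker's inequality, a valid sampler run with $\mu=0$ has $50\,\mathbb E(N)/M\ge2(0.45)^2$, and hence $\mathbb E(N)\ge M/125$.

### 6.2 Remarks

Failure of (A2) or a poor pilot does not bias Algorithm 4, but an incorrect $M$ or inexact imputations may do so. A design can be reused to obtain further independent draws from $\pi$. The imputations within one level of the pilot can be run in parallel, as can the races within one trial.

Our constants are large and grow at least exponentially with $d$, and we make no claim of practical efficiency. Rapid growth with $d$ is inherent in the class. When $\Delta(\theta)=M|\theta-\hat\theta|^2/k$ with $k\ge4$ and $M$ large, Theorem 2 gives a lower bound of order $k^{d/2}\log M$, up to logarithms of $k$. A sampler that is promised more, for example log-concavity, is not subject to this bound. We have not treated unbounded parameter spaces.

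## 7 Applications

In each example the prior has a twice continuously differentiable log density on the enlarged box $\Theta_\delta$, which lies inside the natural parameter space.

### 7.1 Exponential families and random effects

If $\gamma(\theta,x)=h(x)\exp\{\theta\cdot T(x)-a(\theta)\}$, then (A1) holds for any $M\ge1$ with $\nabla^2a\preceq M\,\mathrm{Id}$. No bound on the sufficient statistic $T$ is required.

As an example outside this family, consider logistic regression with $n$ clusters of bounded size, bounded covariates and independent $\mathcal N(0,1/\tau)$ random intercepts. Let $\theta$ consist of the regression coefficients and $\tau$. The Hessian of $\log\gamma$ is $O(n)$ uniformly in the intercepts, so $M=O(n)$.

Each intercept can be imputed by rejection from its Gaussian prior, with acceptance probability bounded below. One imputation therefore takes expected time $O(n)$. For data satisfying (B1) and (B2), an exact posterior draw takes expected time $O(n\log n)$. By comparison, one iteration of the standard pseudo-marginal algorithm costs order $n^2$ when the variance of the log-likelihood estimate is held fixed, as recommended by Doucet et al. (2015).

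### 7.2 Feynman–Kac models with unknown parameters

Suppose that the initial density, transition densities and potentials of a model of length $n$ are positive and can be evaluated. Suppose also that the Hessians in $\theta$ of their logarithms have a common lower bound. Then $M=O(n)$, and an imputation is a perfect draw from the path measure. By Theorem 1, any perfect path sampler yields a perfect sampler for the parameter and the path jointly.

Under (B1) and (B2), the path sampler is called $O(\log n)$ times on average. If the conditions for the $O(n^2)$ bound of Lee et al. (2014) hold uniformly in $\theta$, including a correct value of $\beta$, the total expected time is $O(n^2\log n)$. Our reduction itself uses no forgetting property.

### 7.3 Stochastic volatility

Assumption (A1) can hold even when the states and the second derivatives are unbounded. Let $X_t=\phi X_{t-1}+\sigma\varepsilon_t$ be a stationary Gaussian autoregression, and let observation $t$ be $\mathcal N(0,e^{X_t}/\omega)$ given the states. Use the parameter
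$$\theta=\big((1-\phi)^2/\sigma^2,\ (1+\phi)^2/\sigma^2,\ \omega\big)\in(0,\infty)^3 .$$
For $n\ge2$, the terms of $\log\gamma$ that involve both $\theta$ and $x$ are
$$
-\frac{(\sqrt{\theta_1}+\sqrt{\theta_2})^2}{8}(x_1^2+x_n^2)-\frac{\theta_1+\theta_2}{4}\sum_{t=2}^{n-1}x_t^2+\frac{\theta_2-\theta_1}{4}\sum_{t=2}^nx_{t-1}x_t-\frac{\theta_3}{2}\sum_{t=1}^ny_t^2e^{-x_t}.
$$
This expression is convex in $\theta$ because $\sqrt{\theta_1\theta_2}$ is concave. The terms depending only on $\theta$ have Hessian $O(n)$ on compact boxes. Hence (A1) holds with $M=O(n)$ for every data set, and Theorem 1 applies with any exact path sampler. One such sampler is proposed by Chan (2026). We do not verify (B1) and (B2) for this model.

## A Proofs

Throughout, $\Theta=[0,R]^d$ and $\Theta_\delta=[-\delta R,R+\delta R]^d$. Under (A2) we put $\rho:=\sqrt{1+\Delta}$, so that
$$I=\int_\Theta\rho^{-d},\qquad 1+|\theta-\hat\theta|^2\le\kappa\rho(\theta)^2\quad(\theta\in\Theta).\tag{3}$$

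### A.1 Proofs for Section 2

Theorem 1 is proved in Section A.3. The following lemma is used repeatedly.

**Lemma 1.** *Assume (A1) and (A2). Then $\Delta(\theta)\le|\theta-\hat\theta|^2/2$ on $\Theta_\delta$, and $\rho$ is $L$-Lipschitz on $\Theta_{\delta/2}$. At each $\theta\in\Theta_{\delta/2}$ there is a vector $g$ such that*
$$\Delta(\theta+h)\le\Delta(\theta)+g\cdot h+|h|^2/2\qquad(\theta+h\in\Theta_\delta),\tag{4}$$
*and every such vector satisfies $|g|\le2L\rho(\theta)$.*

*Proof.* By Hölder's inequality, $\ell+|\cdot|^2/2$ is convex on $\Theta_\delta$. It has a subgradient at every interior point, which gives (4). Since $\Delta\ge0$, taking $h$ of length $t$ opposite to $g$ gives
$$|g|\le\Delta(\theta)/t+t/2,\qquad 0<t\le\delta R/2 .$$
At $\hat\theta$ this forces $g=0$, which proves the first claim.

It follows that $\rho^2\le1+9dR^2/8\le9dR^2/4$ on $\Theta_{\delta/2}$. We may therefore take $t=\rho(\theta)/L$, which gives $|g|\le2L\rho(\theta)$. Substituting in (4) yields $\rho(\theta+h)^2\le\{\rho(\theta)+L|h|\}^2$, and the Lipschitz property follows. ∎

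*Proof of Proposition 1.* The bounds on $\kappa$ and the bound $I\le M^{d/2}$ follow from $\Delta\ge0$ and $\Delta(\hat\theta)=0$. For every $f\in\Theta$,
$$c(1+\log R)\le\int_\Theta(1+|\theta-f|^2)^{-d/2}d\theta\le C(1+\log R),$$
because $\Theta$ contains a cube of side $R/2$ with a vertex at $f$ and lies within distance $\sqrt dR$ of $f$. By (3) and Lemma 1,
$$\kappa^{-1}(1+|\theta-\hat\theta|^2)\le\rho(\theta)^2\le1+|\theta-\hat\theta|^2,$$
and the two logarithmic bounds follow. For the last claim, use $\rho(\theta)^{-d}\le\eta^{-d/2}\sum_{f\in F}(1+|\theta-f|^2)^{-d/2}$. ∎

*Proof of Corollary 1.* By (B1), for large $n$ the function $\ell_n$ has a maximizer $\hat\theta_n$ over $\Theta_\delta$, and $\hat\theta_n\to\theta_0$. Thus (A2) holds and $\nabla\ell_n(\hat\theta_n)=0$. On the ball in (B2) we have $\Delta(\theta)\ge\eta n|\theta-\hat\theta_n|^2/2$, in the original units. Outside this ball, (B1) gives $\Delta\ge\eta'n$ for some $\eta'>0$. Since $M=O(n)$, $\kappa$ is bounded. Now apply Theorem 1 and Proposition 1. ∎

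### A.2 Proofs for Section 3

*Proof of Proposition 2.* Let $U$ be a random vertex of $Q$ with mean $\theta$. Each coordinate of $U$ has variance at most $s^2/4$. By (A1) and Jensen's inequality,
$$\log\gamma(\theta,x)\le\mathbb E\log\gamma(U,x)+\tfrac12(\mathbb E|U|^2-|\theta|^2)\le\max_{v\in V(Q)}\log\gamma(v,x)+ds^2/8 .\qquad∎$$

*Proof of Proposition 3.* Let $\nu:=\bigotimes_{i=0}^{K-1}\pi_{\theta_i}$ and $\nu':=\bigotimes_{i=0}^{K-1}\pi_{\theta_{i+1}}$. Let $y$ be the function on $\mathsf X^K$ that defines $Y_K(u,v)$. Then $d\nu'/d\nu=yZ(u)/Z(v)$, and $Y_K(v,u)$ has the law of $1/y$ under $\nu'$.

Write $a:=\mathbb E\min\{1,\xi Y_K(u,v)\}$ and $b:=\mathbb E\min\{1,Y_K(v,u)/\xi\}$. Both are positive, and
$$b=\frac{Z(u)}{Z(v)}\int y\min\{1,1/(\xi y)\}\,d\nu=\frac aO .$$
The race returns $1$ in round $k$ with probability $\{1-(a+b)/2\}^{k-1}a/2$. It returns $0$ in round $k$ with the same probability after replacing the last factor by $b/2$. This proves the claims about the law and independence.

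The mean number of rounds is $2/(a+b)\le2/b$. Since $\min\{1,t\}\ge1/(1+1/t)$, Jensen's inequality gives $b\ge1/\{1+\xi\,\mathbb E[1/Y_K(v,u)]\}$. ∎

*Proof of Proposition 4.* Let $h:=(v-u)/K$. Since $K\ge30L\ge2/\delta$, the point $\theta_{-1}:=u-h$ lies in $\Theta_{\delta/2}$. Convexity along the three points $\theta_{i-1},\theta_i,\theta_{i+1}$ gives
$$\frac{\gamma(\theta_i,x)}{\gamma(\theta_{i+1},x)}\le e^{|h|^2}\frac{\gamma(\theta_{i-1},x)}{\gamma(\theta_i,x)} .$$
Integrating against $\pi_{\theta_i}$ and multiplying over $i=0,\dots,K-1$, we obtain
$$\mathbb E\{1/Y_K(u,v)\}\le e^{K|h|^2}\frac{Z(u-h)}{Z(v-h)} .\tag{5}$$

For $f\in\{u,v\}$, Lemma 1 gives $\rho(f)\le\sqrt{3/2}\,D$. Also $L|h|\le LD/K\le D/30$. Hence
$$|\ell(f-h)-\ell(f)|\le L|h|\{2\rho(f)+L|h|\}\le3LD^2/K .$$
Since $K|h|^2\le D^2/K$, the right-hand side of (5) is at most $e^{7LD^2/K}Z(u)/Z(v)$. Finally $7LD^2/K\le s^2/4$. ∎

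*Proof of Proposition 5.* The cost is at most $16H+1\le17H$. Imagine that all the races are run to completion. By Proposition 3, their lengths are independent of their results. Whether step 1 fails depends only on the lengths, and $q>0$ because every race may end in its first round.

Condition on any lengths for which step 1 does not fail. The corner $(Q,v)$ is then the sole winner with probability $O_{Q,v}/\Pi$, where $\Pi$ is the product in (2). For $\theta$ in the interior of a cube $Q$ of side $s$, the density of an accepted output with respect to $d\theta\,\lambda(dx)$ is
$$
\sum_{v\in V(Q)}\frac{\alpha_QZ(v)}{wZ(z)\Pi}\cdot\frac1{s^d}\cdot\frac{\gamma(v,x)}{Z(v)}\cdot\frac{\gamma(\theta,x)}{e^{ds^2/8}\sum_{v'\in V(Q)}\gamma(v',x)}=\frac{\gamma(\theta,x)}{wZ(z)\Pi}.
$$
The denominator depends neither on $Q$ nor on the lengths. On success, the lengths determine the number of imputations. Both conclusions follow. ∎

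### A.3 Proofs for Section 4

*Proof of Proposition 6.* Let $U_j$ be the union of the closed cubes in $\mathcal A_j$. For a corner at level $j$, define the error
$$\varepsilon_{Q,v}:=\log Y_{Q,v}-\ell(v)+\ell(u_j).$$
If $\hat\theta\in U_j$, then conditionally on the earlier levels, unbiasedness and Proposition 4 give
$$\mathbb E\,e^{\varepsilon_{Q,v}}=1,\qquad\mathbb E\,e^{-\varepsilon_{Q,v}}\le e^{s_j^2/4}.\tag{6}$$

*Step 1: the mode is retained.* For $j<J$, let $G_j$ be the event that all errors at level $j$ have absolute value at most $t_j$. If $\hat\theta\in U_j$, then (6), Markov's inequality and a union bound over the $m_j$ corners show that $G_j$ fails with conditional probability at most $2e^{-s_j^2}$.

On $G_j$ we have $\log Y_j^*+\ell(u_j)\le\ell(\hat\theta)+t_j$. Every corner of a cube retired at level $j$ therefore satisfies $\Delta(v)>ds_j^2+t_j$. Since $\alpha_Q\le e^{ds_j^2}$, this gives
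$$\alpha_QZ(v)\le Z(\hat\theta)\,e^{-2s_j^2}/m_j .\tag{7}$$

A cube containing $\hat\theta$ has a vertex within distance $\sqrt d\,s_j/2$ of it. By Lemma 1, that vertex satisfies
$$\Delta(v)\le ds_j^2/8 .\tag{8}$$
Such a cube is not retired on $G_j$, so $\hat\theta\in U_{j+1}$. By induction, the event $G:=\bigcap_{j<J}G_j$ has probability at least
$$1-2(e^{-4}+e^{-16}+\cdots)>15/16,$$
and on $G$ we have $\hat\theta\in U_j$ for every $j$. We work on $G$ from now on.

*Step 2: the cost of the pilot.* By (8), $\log Y_j^*+\ell(u_j)\ge\ell(\hat\theta)-ds_j^2/8-t_j$ for $j<J$. Every cube that is split therefore has a vertex with $\Delta(v)\le5t_j+2ds_j^2$. Since $\rho$ is Lipschitz and $s_{j+1}\ge1$,
$$\rho\le Cs_{j+1}\sqrt{1+\log m_j}\quad\text{on }U_{j+1}.$$
By (3), $U_{j+1}$ lies in a ball of radius $Cs_{j+1}\sqrt{\kappa(1+\log m_j)}$. Comparing volumes gives
$$m_{j+1}\le C\{\kappa(1+\log m_j)\}^{d/2}\le C\kappa^{d/2}m_j^{1/2}.$$
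Since $m_0=2^d$, induction gives $m_j\le C\kappa^d$, with a constant independent of $j$. Consequently, for all $j\le J$,
$$\rho\le Cs_j\sqrt\Lambda\quad\text{on }U_j .\tag{9}$$
For $j=0$ this follows directly from Lemma 1.

By (3) and (9), $D_j\le Cs_j\sqrt{\kappa\Lambda}$, so $K_j\le C\kappa\Lambda$. Also, $\theta\in U_j$ implies $s_j\ge c\rho(\theta)/\sqrt\Lambda$. Summing a geometric series gives
$$\sum_jm_j=2^d\int_\Theta\sum_js_j^{-d}\,\mathbb I(\theta\in U_j)\,d\theta\le C\Lambda^{d/2}\int_\Theta\rho^{-d}.$$
Hence $P\le C\kappa\Lambda^{d/2+1}I$.

*Step 3: the odds.* Let
$$S:=\sum_{Q\in\mathcal A_J}\sum_{v\in V(Q)}\alpha_QZ(v),\qquad T:=\frac{wZ(z)}{100S}.$$
By (8) and $s_J\ge1$, we have $S\ge Z(\hat\theta)$. The variable $T$ is a convex combination of the variables $e^{\varepsilon_{Q,v}}$ at level $J$, with weights fixed by the earlier levels. By (6), convexity of the reciprocal and $s_J<2$, its conditional moments satisfy $\mathbb E(T)=1$ and $\mathbb E(1/T)\le e$. With conditional probability at least $15/16$, therefore,
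$$1/(32e)\le T\le32 .\tag{10}$$

The intersection of $G$ and (10) has probability at least $7/8$, and we now fix a design in this event. By (7), the corners retired before level $J$ have total weight $\sum\alpha_QZ(v)\le Z(\hat\theta)/1000\le S/1000$. Thus
$$\sum_{(Q,v)}O_{Q,v}\le\frac{1.001}{100T}\le1,\qquad\prod_{(Q,v)}(1+O_{Q,v})\le e .$$
Moreover $wZ(z)\ge S\ge Z(\hat\theta)$. By (7), $O_{Q,v}\le e^{-2s_j^2}$ for corners retired at a level $j<J$.

*Step 4: the races.* For a corner retired at level $j$, the points $v$, $z$ and $\hat\theta$ all lie in $U_j$. By Propositions 3 and 4, its race has mean length at most $2(1+O_{Q,v}e^{s_j^2/4})$. By Step 3, this is at most $2(1+e)<8$, both when $j<J$ and when $j=J$. The races therefore use at most $8H$ imputations on average, and Markov's inequality gives $q\ge1/2$.

*Step 5: the success probability.* By (9) and Lemma 1, $\Delta$ is $C\sqrt\Lambda$-Lipschitz on each $Q\in\mathcal A_J$. Hence $Z\ge cZ(v)$ on the subcube of $Q$ that has side $\Lambda^{-1/2}$ and a vertex at $v\in V(Q)$. Since $\alpha_Q\le C$ at level $J$, summing over corners gives $S\le C\Lambda^{d/2}\int_\Theta Z$. By (2) and (10),
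$$p\ge\frac{\int_\Theta Z}{2e\cdot3200\,S}\ge c\Lambda^{-d/2}.\qquad∎$$

*Proof of Theorem 1.* The stage with budget $B$ uses at most $2B$ imputations.

Under (A1) alone, $P$ is bounded by a deterministic function of $d$, $\delta$ and $R$, and every design has $p>0$. By dominated convergence, the probability that a stage succeeds tends to $1$ as $B\to\infty$. Let $B_*$ be a power of two such that this probability is at least $3/4$ for all $B\ge B_*$. The stages are independent, so
$$\mathbb E(N)\le4B_*+\sum_{k\ge1}2^{k+1}B_*4^{-k}=6B_*<\infty .$$

Condition on the history before any given trial, on the success of that trial and on its number of imputations. By Proposition 5, the output then has distribution $\pi$. These conditions determine $N$, which proves part 1.

Now assume (A2), and let $B\ge C\kappa\Lambda^{d+1}I$ with $C$ sufficiently large. On the event of Proposition 6, the pilot is completed and at least $2/p$ trials are allowed. The stage then succeeds with probability at least $\tfrac78(1-e^{-2})>\tfrac34$. Since $I\ge c$ by Proposition 1, we may take $B_*\le C\kappa\Lambda^{d+1}I$. This proves part 2. ∎

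### A.4 Proof for Section 5

*Proof of Theorem 2.* For $v\in\Theta$, define model $v$ by adjoining to $\mathsf X$ a point $*$ of $\lambda$-measure $1$, with
$$\gamma(\theta,*):=AZ(\hat\theta)e^{-|\theta-v|^2/2}.$$
This model satisfies (A1).

We first choose $A$. By (3), $\int_\Theta e^{-\Delta}\le C\kappa^{d/2}$, while $\int_\Theta e^{-|\theta-v|^2/2}d\theta\ge c$ because $R\ge1$. We can therefore choose $A=C\kappa^{d/2}$ and a radius $r_0$ depending only on $d$ so that the ball $\mathsf B(v,r_0)$ has posterior probability at least $0.9$ in model $v$, for every $v$.

Let $E$ be the set of $v\in\Theta$ for which this ball has posterior probability above $1/2$ in the original model. By Fubini's theorem, $\mathrm{vol}(E)\le2\,\mathrm{vol}\{\mathsf B(0,r_0)\}\le C$. For $v\notin E$, the output laws of a valid sampler in the two models differ in total variation by at least $0.9-0.5-0.2=0.2$.

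An imputation at $\theta$ in model $v$ returns $*$ with probability
$$f_v(\theta):=\frac{\gamma(\theta,*)}{Z(\theta)+\gamma(\theta,*)}\le\min\{1,\;Ae^{\Delta(\theta)-|\theta-v|^2/2}\},$$
and otherwise returns a draw from $\pi_\theta$. We couple the two runs so that they agree until $*$ first appears. If $\theta_1,\dots,\theta_N$ are the points requested in the original model, then
$$\mathbb E\sum_{i=1}^Nf_v(\theta_i)\ge0.2\qquad(v\in\Theta\setminus E).\tag{11}$$

Put $\sigma:=\rho+\sqrt\Lambda$. We claim that
$$\int_\Theta f_v(\theta)\sigma(v)^{-d}\,dv\le C\qquad(\theta\in\Theta).\tag{12}$$
Write $r:=|\theta-v|$ and $\mu:=\min\{\sigma(\theta),\sigma(v)\}\ge1$. By the additional convexity assumption, (4) holds at $v$ with $|h|^2/4$ in place of $|h|^2/2$. Lemma 1 applies to the corresponding vector $g$, so
$$\Delta(\theta)\le\Delta(v)+2L\rho(v)r+r^2/4\le9L^2\rho(v)^2+3r^2/8 .$$
We also have $\Delta(\theta)\le\rho(\theta)^2$ and $\log A\le C\Lambda$. Together these bounds give
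$$f_v(\theta)\le\min\{1,e^{C\mu^2-r^2/8}\}\le C(1+r/\mu)^{-2d-1}.$$
Since $\sigma$ is $L$-Lipschitz, $\sigma(\theta)\le\sigma(v)(1+Lr/\mu)$. Hence
$$f_v(\theta)\sigma(v)^{-d}\le C\sigma(\theta)^{-d}\{1+r/\sigma(\theta)\}^{-d-1}.$$
The integral of the right-hand side over $v\in\mathbb R^d$ is a constant, which proves (12).

Finally, integrate (11) against $\sigma(v)^{-d}dv$ and apply (12). Since $1\le\sigma\le2\sqrt\Lambda\,\rho$,
$$C\,\mathbb E(N)\ge\int_{\Theta\setminus E}\sigma^{-d}\ge(2\sqrt\Lambda)^{-d}I-\mathrm{vol}(E).\qquad∎$$
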